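# Maximally Sparse Solutions From a Single Elimination Step

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Leahy and Jeffs showed that, for a solvable real system $\mathbf Hx=b$ with $b\ne0$, every minimizer of $\sum|x_i|^{1/q}$ is a maximally sparse solution once $q$ exceeds both 1 and an explicit threshold $q_1$. We give a three-step proof with the same threshold, using only linear dependence and Bernoulli's inequality. Earlier proofs treat the two objectives by separate arguments. Here one elimination step lowers both at once. The same step proves the accompanying fundamental theorem on basic solutions and handles componentwise error tolerances. An example shows that $q>q_1$ cannot be weakened to $q\ge q_1$.

## 1. Introduction

Let $\mathbf H\in R^{M\times N}$ have columns $h_1,\dots,h_N$, and suppose that $\mathbf Hx=b$ has a solution. The *order* of a vector is its number of nonzero entries. A maximally sparse solution is an optimum of

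$$\min_x\ f(x)=\#\{i: x_i\neq0\}\quad \textit{such that}\quad \mathbf Hx=b. \tag{1}$$

A continuous substitute for eqn (1) is the $l_{1/q}$ program

$$\min_x\ g(x)=\sum_{i=1}^N|x_i|^{p}\quad \textit{such that}\quad \mathbf Hx=b,\qquad p=\frac1q,\quad q>1. \tag{2}$$

Theorem 1 of Leahy and Jeffs [1] gives an explicit value of $q$ beyond which every optimum of eqn (2) solves eqn (1). Their proof shows that the optima of both programs are basic solutions, and then compares costs. The comparison takes one line, and we keep it. Our simplification concerns the first part.

In [1] that part requires doubling the variables, minimizing a concave function at an extreme point, identifying extreme points with basic solutions, and transferring the result back. A theorem of linear programming is cited for eqn (1). Fung and Mangasarian [2] later proved an equivalence for bounded systems of equalities and inequalities. Peng, Yue and Li [3] obtained a threshold of the same form as [1], with other constants, from an auxiliary polytope and Bauer's maximum principle. Nakhleh and Nowak [4] use that principle for ReLU networks. The link between $l_p$ minima and basic solutions also appears in [5,6].

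The closest earlier work is Theorem 2.1(ii) of Yang, Chen and Xiang [7]. They treat eqn (1) by eliminating a variable. For eqn (2) they give a second argument, restricting $g$ to an interval so short that no sign changes and differentiating twice. Zhang and Xin [8, Theorem 2.4] give a midpoint version of this perturbation argument for a related penalty. These two arguments, followed by the comparison of [1], form the simplest earlier proof known to us.

We show that the perturbation argument can be dropped, because the elimination already needed for $f$ also lowers $g$ if its direction is chosen correctly. The ingredients are classical. The elimination is Carathéodory's, and orienting it by a linear cost is standard in linear programming [9,10]. Bounding a concave cost by its tangent underlies the algorithms of [2,11], and measuring a step relative to the current entries is the affine scaling used in [5]. Our contribution is to combine these into a single argument for both programs.

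Section 2 describes the argument and its threshold, and section 3 gives further consequences. The whole proof of the main theorem is in Appendix A, which depends on no other result in this paper or in [1].

## 2. Minimum Order From One Elimination Step

A feasible $x$ is *basic* if the columns $h_i$ with $x_i\neq0$ are linearly independent. A basic solution is determined by its support, so the set $S$ of basic solutions is finite. Let $b\neq0$, and let $r\ge1$ be the minimum order. Let $0<\epsilon\le\Omega<\infty$ be lower and upper bounds on the nonzero magnitudes occurring in $S$. Theorem 1 (see Appendix A) states that every optimum of eqn (2) has order $r$ when

$$q>q_1=\frac{\log(\Omega/\epsilon)}{\log\big((r+1)/r\big)}. \tag{3}$$

No rank assumption is made. For $b=0$ both programs have the single optimum $x=0$.

The text of [1] calls a solution basic if it has at most $M$ nonzero entries, while its tableaus use independent columns. Every member of $S$ has at most $M$ nonzero entries. The constants from either definition are therefore admissible in eqn (3), and Theorem 1 covers both readings.

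The proof multiplies each entry of a non-basic solution by a factor $1-u_i\ge0$, keeping the solution feasible and making one factor zero. The change in cost is controlled by Bernoulli's inequality,

$$(1-u)^p<1-pu\qquad\text{for } 0<p<1,\quad u\le1,\quad u\neq0, \tag{4}$$

which is the weighted arithmetic-geometric mean inequality for the numbers $1-u$ and $1$. The resulting bound on the change is linear in the $u_i$, so a choice of direction makes it nonpositive. Since eqn (4) holds up to and including $u=1$, the step can go all the way to a new zero.

The main text and the proof in [1] use $q>q_1$, but the statement in its appendix is printed with $q\ge q_1$. The endpoint is false. Choose any integer $r\ge1$ and positive $\epsilon,\Omega$ with $\Omega/\epsilon>(r+1)/r$, so that $q_1>1$, and consider

$$x_1=\dots=x_r,\qquad x_{r+1}=\dots=x_{2r+1},\qquad \frac{x_1}{\Omega}+\frac{x_{r+1}}{\epsilon}=1. \tag{5}$$

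The null space is spanned by a vector with no zero entry, so a solution is basic exactly when it has a zero entry. Table 1 lists the two such solutions.

| $x_1,\dots,x_r$ | $x_{r+1},\dots,x_{2r+1}$ | Order | Cost $g$ |
|---|---|---|---|
| $\Omega$ | $0$ | $r$ | $r\Omega^p$ |
| $0$ | $\epsilon$ | $r+1$ | $(r+1)\epsilon^p$ |

Table 1: The basic solutions of eqn (5).

For $1<q\le q_1$ the second solution costs no more than the first. By Theorem 2B below it is optimal for eqn (2), although its order is $r+1$. Thus no condition depending only on $r$, $\epsilon$ and $\Omega$ can admit more values of $q>1$ than eqn (3). Up to the order of the variables, the case $r=1$, $\Omega=10$, $\epsilon=1$ is the first numerical example of [1].

## 3. Basic Solutions of $l_{1/q}$ Programs

To allow a componentwise tolerance $|\mathbf Hx-b|\le\delta$, with $\delta\ge0$, Leahy and Jeffs introduce $w=(x^+,x^-,s^+,s^-)\in R^{2N+2M}$ and the program

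$$\min_{w\ge0}\ \tilde g(w)=\sum_{i=1}^{2N}w_i^p\quad \textit{s.t.}\quad
\begin{bmatrix}\mathbf H&-\mathbf H&\mathbf I&0\\ \mathbf H&-\mathbf H&0&-\mathbf I\end{bmatrix}w=\begin{bmatrix}b+\delta\\ b-\delta\end{bmatrix}. \tag{6}$$

Basic solutions are defined by the columns of this larger matrix. A basic $w$ is *properly basic* if $(x^+)^Tx^-=0$. Throughout this section $q>1$.

### 3.1. The Fundamental Theorem

In [1] the fundamental theorem of $l_{1/q}$ programming is a prerequisite for Theorem 1. Here it is a by-product, obtained by repeating the elimination step, which also shows that optima exist. The proofs are in Appendix B.

**Theorem 2A.** If eqn (2) or eqn (6) is feasible, it has a basic solution.

**Theorem 2B.** If eqn (2) is feasible, it has a global optimum, and every global optimum is basic.

**Theorem 2C.** If eqn (6) is feasible, it has a global optimum, and every global optimum is properly basic. The vectors $x^+-x^-$ given by these optima are exactly the minimizers of $g$ subject to $|\mathbf Hx-b|\le\delta$.

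### 3.2. Minimum Order With Tolerances

The equivalence is discussed in [1] for the tolerance constraint, but proved there for equalities. The following supplies the tolerance case. For related results on inequality constraints see [2,7].

**Corollary.** Suppose that $F=\{x:|\mathbf Hx-b|\le\delta\}$ is nonempty and $0\notin F$. Let $r$ be the minimum order on $F$, and let $0<\epsilon\le\Omega<\infty$ bound the nonzero entries of $x^+$ and $x^-$ over the basic solutions of eqn (6). If $q>\max(1,q_1)$, with $q_1$ given by eqn (3), then every minimizer of $g$ on $F$ has order $r$.

## 4. Conclusions

Every non-basic solution of a real linear system can be replaced by a solution of lower order and lower $l_p$ cost, for any given $0<p<1$. This fact and one cost comparison prove the theorem of Leahy and Jeffs with its sharp threshold. Compared with [1,3], the proof needs no auxiliary program or theory of extreme points. Compared with the already elementary route through [7,8], it replaces the separate perturbation argument by a choice of sign and one inequality.

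## 6. Appendix A

**Theorem 1** (Leahy and Jeffs): Let $\mathbf Hx=b$ be a solvable real system with $b\ne0$. Suppose that every nonzero entry of every basic solution has magnitude in $[\epsilon,\Omega]$, where $0<\epsilon\le\Omega<\infty$. Let $V$ be the set of global optima of eqn (1), $r$ their order, and $U$ the set of global optima of eqn (2), where $q>1$. Then $U\subset V$ whenever

$$q>q_1=\frac{\log(\Omega/\epsilon)}{\log\big((r+1)/r\big)}.$$

**Proof:**

1) Let $x$ be feasible and not basic. Then $\sum_i u_ix_ih_i=0$ for some $u\neq0$ which vanishes wherever $x$ does. Choose the sign of $u$ so that $\sum_i u_i|x_i|^p\ge0$. Some $u_i$ must then be positive, and we scale $u$ by a positive factor so that $\max_i u_i=1$.

2) Put $z_i=(1-u_i)x_i$. Then $\mathbf Hz=b$. Also $f(z)<f(x)$, since $z$ keeps the zeros of $x$ and gains one where $u_i=1$. By Bernoulli's inequality, which is strict wherever $u_i\ne0$,

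$$g(z)=\sum_i(1-u_i)^p|x_i|^p<\sum_i(1-pu_i)|x_i|^p\le g(x).$$

So $x$ lies in neither $U$ nor $V$, and all members of these sets are basic.

3) The condition $q>q_1$ says that $r\Omega^p<(r+1)\epsilon^p$. Any $x\in U$ and $y\in V$ are basic by 2), so

$$f(x)\,\epsilon^p\le g(x)\le g(y)\le r\,\Omega^p<(r+1)\,\epsilon^p.$$

Hence $f(x)\le r$, that is, $x\in V$. **Q.E.D.**

At $q=q_1>1$ the last inequality in 3) becomes an equality. If some $x\in U$ then has order at least $r+1$, equality holds throughout, and $V\subset U$. So at the endpoint one of the sets $U$, $V$ still contains the other.

## 7. Appendix B

**Theorems 2A and 2B for eqn (2), Proof:**

1) Start from any feasible point and repeat steps 1) and 2) of Appendix A, which need only $q>1$. The order drops each time, so within $N$ repetitions we reach a basic solution. Its cost is strictly lower unless the starting point was already basic.

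2) Thus $S$ is nonempty, and it is finite. By 1), a member of $S$ of least cost is globally optimal, and no non-basic point is. **Q.E.D.**

**Theorems 2A and 2C for eqn (6), Proof:**

1) Let $a_i$ be the columns of the matrix in eqn (6), and let $w$ be feasible and not basic. Take $u\ne0$, vanishing wherever $w$ does, with $\sum_i u_iw_ia_i=0$. The last $2M$ columns are independent, so $u_i\neq0$ for some $i\le2N$. Choose the sign of $u$ so that $\sum_{i\le2N}u_iw_i^p\ge0$. Some $u_i$ is then positive, and we scale $u$ so that its largest entry is 1.

2) The vector $z_i=(1-u_i)w_i$ is nonnegative and feasible, and its support is a proper subset of that of $w$. By eqn (4), $\tilde g(z)<\tilde g(w)$. Repeating as in the preceding proof, we find that a basic solution exists, an optimum exists, and every optimum is basic.

3) The feasible $w$ correspond one to one with the pairs $(x,t)$ satisfying $|\mathbf Hx-b|\le\delta$ and $t\ge0$. The correspondence is $x_i^\pm=\max(\pm x_i,0)+t_i$, with $s^\pm$ fixed by the constraints. We have $\tilde g(w)\ge g(x)$, with equality exactly when $t=0$, that is, when $(x^+)^Tx^-=0$. Hence $w$ is optimal exactly when $t=0$ and $x$ minimizes $g$ under the tolerance constraint. **Q.E.D.**

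**Corollary, Proof:**

1) Take $y\in F$ of order $r$, form the feasible point of eqn (6) corresponding to $(y,0)$, and eliminate until a basic solution $w$ is reached. Supports only shrink, so at most $r$ of the first $2N$ entries of $w$ are nonzero. Thus $\tilde g(w)\le r\Omega^p$.

2) If $x$ minimizes $g$ on $F$, the point corresponding to $(x,0)$ is optimal for eqn (6), and hence basic. Therefore

$$f(x)\,\epsilon^p\le g(x)\le\tilde g(w)\le r\,\Omega^p<(r+1)\,\epsilon^p,$$

and $f(x)=r$. **Q.E.D.**
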